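# Secrecy Amplification for Many Nodes with Correlated Keys: The Trade-off between Leakage and Random Oracle Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Santoso and Oohama showed that one-time pads with correlated keys can be repaired by compressing the ciphertexts, provided that the keys have more entropy than the data. This condition fails when many nodes hold similar or identical keys. We determine what keyless encoders can then achieve against an eavesdropper with bounded access to a public random oracle.

The nodes observe independent copies of a memoryless source $X$. Their keys are uniform and are drawn independently from a master key through a memoryless channel. At block length $n$, the eavesdropper makes $2^{n\sigma}$ queries, the sink $2^{n\theta+o(n)}$ with $\theta\le H(X)$, and each encoder $2^{o(n)}$. When the number of nodes tends to infinity subexponentially, we give a single-letter formula for the least leakage rate per node. It is attained at compression rate $H(X)$ with two queries per encoder.

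For polynomially bounded systems with at least $n$ nodes, we identify a single-letter constant $\kappa$. Exponentially small leakage is possible if $\kappa<0$. If $\kappa>0$, then $Q$ queries extract about $\kappa\log Q$ bits per node, which is tight for additively correlated keys when $Q$ is superpolynomial and subexponential. For such keys we also show that the learning with errors assumption gives encoders that hide the plaintexts completely from polynomial-time eavesdroppers.

## I. Introduction

### Background

Suppose that node $j$ of a network encrypts a block $\mathbf X_j$ as $\mathbf C_j=\mathbf X_j+\mathbf K_j$ and sends it to a sink that holds all the keys. If the keys are correlated, the ciphertexts jointly reveal information, although each is uniform.

Santoso and Oohama [1] asked whether such a system can be repaired while in service, with no access to its keys and no new ones. Their answer was post-encryption compression (PEC), in which a public affine map is applied to each ciphertext. For two nodes, the leakage is exponentially small at rates inside the Slepian–Wolf region of the sources and below the entropies of the keys.

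### Problem Framework: Secrecy when the Key Entropy Runs Out

One motivation for PEC is that keys may be fixed in hardware. Such keys are often shared by many devices, exactly or approximately. If the keys of $L$ nodes are noisy versions of one master key $K_0$, their joint entropy per letter is at most $H(K_0)+LH(K|K_0)$. By Shannon's bound [2], secrecy for large $L$ requires
$$H(X)\le H(K|K_0).\tag{1}$$
With identical keys, almost all the data is exposed, whatever the encoders do.

This bound allows the eavesdropper unlimited work. We therefore ask: *how much must a keyless repair leak when the work of each party is limited?* We measure work by the number of calls to a public random function. Leakage can then still be measured by mutual information, and converse theorems need no unproved assumption.

### Search for Solution

A second layer of encryption needs new keys. A separate segment of the pad could carry a seed for each node, but there are not enough segments once $L\ge n$. A node could send a hash of its ciphertext, but the sink would then have to search through all likely plaintexts.

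### Fundamental Idea for Solution: The Ciphertext as a Noisy Key

If the source is compressible, $\mathbf C_j$ is a noisy copy of $\mathbf K_j$. A keyless encoder and the sink can therefore agree on a quantized version $\mathbf U_j$ of $\mathbf C_j$ by means of a short public syndrome. A hash of $\mathbf U_j$ then hides the compressed ciphertext. Only the syndrome leaks, and the sink can trade part of it for a search.

### Proposed Solution: Affine Encoders with Hashed Offsets

We keep the affine encoders of [1] and use the hash of $\mathbf U_j$ as their offset. Our main result is that no keyless encoder with subexponentially many queries does better. The results below concern independent, identically distributed sources and at most subexponentially many nodes.

- **Theorem 1** gives the least leakage rate for keys derived independently from a master key. The formula is correct to within $H(K_0)/L$, and hence exact as $L\to\infty$.
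- **Theorem 2** treats polynomially bounded systems with $L\ge n$. Apart from a boundary case, it decides when the leakage can tend to zero. In some examples this is possible although (1) fails.
- **Theorem 3** finds the largest eavesdropper exponent that one code can withstand for every joint law of uniform keys, as $L\to\infty$.
- **Theorem 4** assumes learning with errors (LWE) in place of the oracle. For keys that differ by additive offsets, it gives full computational secrecy for polynomially many nodes.

### Practical Feasibility of Proposed Solution

As in [1], the added device reads only the ciphertext. It uses private coins but stores no secret. Theorems 1–3 count oracle calls only, and we do not claim that the other steps of those codes are efficient. The code of Theorem 4 runs in polynomial time, though it relies on an expensive primitive.

### Related Works

PEC was introduced by Johnson et al. [3] and studied for block ciphers by Klinc et al. [4]. Oohama and Santoso [5], [6] later proved converse theorems for distributed encryption against an unbounded eavesdropper.

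Our attack starts with the heavy-query search of Impagliazzo and Rudich [7] and Barak and Mahmoody [8]. Garg, Gunn and Wang [9] combined heavy queries with hypercontractivity to rule out pseudorandom codes from random oracles. In our setting the legitimate parties can share a query that the eavesdropper misses. The new step is to compute exactly how much plaintext information such a query costs.

Some special cases of our formulas are known in other roles. For identical keys and $\theta=0$, we recover the communication rate for one-way key generation [10] and its slope at the origin [11]. The exponent in Theorem 3 is the common randomness capacity of [12]. Tyagi and Narayan [13] related secret key capacity to guessing exponents, without an oracle or a plaintext. Our quantizer follows the binning method of [14].

Hashing a string recovered from a syndrome is the principle of Boyen's reusable fuzzy extractor [15]. Leakage from repeated sketches was studied in [16], and reuse under arbitrary correlation in [17]. Theorem 4 takes from Wichs and Zirdelis [18] the idea of hiding a sketch by obfuscation; see also [19], [20]. It combines this idea with a related-key argument in the style of [21].

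## II. Preliminaries

*Random Sources of Information and Keys:* Let $\mathbb F$ be a field with $q$ elements. Let $(K_0,K)$ be a pair of finite random variables with $K$ uniform on $\mathbb F$. Let $X\in\mathbb F$ be independent of this pair, with $0<H(X)<\log q$. Put
$$C=X+K,\qquad B=(K_0,X),\qquad s_0=I(C;K)=\log q-H(X).$$
The keys are *additive* if $K_0$ is uniform on $\mathbb F$ and $K=K_0+Z$ with $Z$ independent of $K_0$. They are *identical* if moreover $Z=0$. A *test channel* is a finite random variable $U$ such that $U-C-(K_0,K,X)$ is a Markov chain.

*Random Variables and Sequences:* Bold letters denote blocks, of length $n$ unless stated otherwise. The master key $\mathbf K_0$ has law $P_{K_0}^n$. Given $\mathbf K_0$, the keys $\mathbf K_1,\dots,\mathbf K_L$ are independent with law $P^n_{K|K_0}$. The sources $\mathbf X_1,\dots,\mathbf X_L$ have law $P_X^n$ and are independent of each other and of the keys. We write $\mathbf X^L=(\mathbf X_1,\dots,\mathbf X_L)$, and similarly for other variables.

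*Conventions and Notations:* Logarithms are binary, $h$ is the binary entropy function, and $[x]^+=\max\{x,0\}$. The distance between two laws is the total variation distance. The number $L$ may depend on $n$.

### A. Basic System Description

A code specifies a finite set of points $w$. The *oracle* $O$ assigns to these points independent values $O(w)$, each uniform on a specified finite set. It is independent of the sources and keys. All parties may query it adaptively and may use independent private coins with finite range.

1. *Processing at the nodes:* Encoder $j$ receives only $\mathbf C_j=\mathbf X_j+\mathbf K_j$. It makes at most $T_{\rm e}\ge1$ queries and outputs $M_j\in\mathcal M$. The rate is $\frac1n\log|\mathcal M|$.
2. *Transmission:* The messages $M^L$ are public.
3. *Processing at the sink:* The decoder receives $M^L$ and $\mathbf K^L$, makes at most $T_{\rm d}$ queries, and outputs $\widehat{\mathbf X}^L$.

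### Eavesdropper Adversarial Model

A *$Q$-eavesdropper* knows the code, receives $M^L$, makes at most $Q$ queries, and outputs a variable $V$. Its other computation is unrestricted.

## III. Proposed Idea: Affine Encoders with Hashed Offsets

Fix a test channel $U$ with values in $\mathbb F^d$ for some $d$, a length $\ell\le n$, and numbers $\gamma>0$ and $\vartheta$ such that
$$H(U|C)>4\gamma,\qquad 0\le\vartheta\le I(U;C|K)+4\gamma.\tag{2}$$
A prime on a block denotes its first $\ell$ letters. Put
$$r=H(U|K)-\vartheta+2\gamma,\qquad r_0=\min\{r,\,H(U|C)-\gamma\},\qquad \eta=nH(X)-\ell I(U;C|K),$$
$$m=\Big\lceil\frac{\ell r}{\log q}\Big\rceil,\qquad m_0=\Big\lceil\frac{\ell r_0}{\log q}\Big\rceil,\qquad m_2=\Big\lceil\frac{\eta+\ell\vartheta+2n\gamma}{\log q}\Big\rceil.$$

Let $A=[A_0\ A_1]$ be a $d\ell\times m$ matrix over $\mathbb F$, where $A_0$ has $m_0$ columns. Let $A_2$ be an $n\times m_2$ matrix. The oracle has values $O(j)\in\mathbb F^{m_0}$ and $O(j,\mathbf u)\in\mathbb F^{m_2}$, for $1\le j\le L$ and $\mathbf u\in\mathbb F^{d\ell}$.

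We write $P$ for the law of one node's variables when $\mathbf U$ is drawn from $P^\ell_{U|C}(\cdot|\mathbf C')$. Under this law, $H(\mathbf C|\mathbf U,\mathbf K)=\eta$.

#### Description of Proposed Procedure

1. *Encoding of ciphertexts:* Node $j$ draws $\mathbf U_j$ from $P^\ell_{U|C}(\cdot|\mathbf C_j')$ conditioned on $\mathbf U_jA_0=O(j)$. If that event has probability zero, it chooses a fixed value. It sends
$$M_j=\big(\mathbf U_jA_1,\ \mathbf C_jA_2+O(j,\mathbf U_j)\big).\tag{3}$$

2. *Decoding at the sink:* The sink forms $S_j=(O(j),\mathbf U_jA_1)$ and the list
$$\mathcal L_j=\{\mathbf u:\ \mathbf uA=S_j,\ P(\mathbf u|\mathbf K_j)\ge2^{-\ell(H(U|K)+\gamma)}\}.$$
It gives up if $|\mathcal L_j|>2^{\ell\vartheta}$. Otherwise it considers the pairs $(\mathbf u,\mathbf c)$ with $\mathbf u\in\mathcal L_j$ and $P(\mathbf c|\mathbf u,\mathbf K_j)\ge2^{-\eta-n\gamma}$. If exactly one of them makes $\mathbf cA_2+O(j,\mathbf u)$ equal to the second part of $M_j$, it outputs $\mathbf c-\mathbf K_j$.

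The following definitions apply to arbitrary codes.

### On Reliability

The error probability is $p_{\rm e}=\Pr[\widehat{\mathbf X}^L\ne\mathbf X^L]$.

### On Security

The leakage per node is
$$\Delta(Q)=\sup\ \frac1L\,I(\mathbf X^L;V),$$
where the supremum is over all $Q$-eavesdroppers. For a code that does not use the oracle, $L\Delta(Q)$ is the leakage studied in [1].

### Reliable and Secure Framework

**Definition 1.** A sequence of codes is *$\theta$-limited* if $p_{\rm e}\to0$, $T_{\rm e}\le2^{o(n)}$ and $T_{\rm d}\le2^{n\theta+o(n)}$. It is *polynomial* if $p_{\rm e}\to0$ and $T_{\rm e},T_{\rm d}\le n^{O(1)}$.

**Definition 2.** The *rate and leakage region* $\mathcal R(\sigma,\theta)$ consists of the pairs $(R,D)$ for which some $\theta$-limited sequence has rate at most $R+o(1)$ and $\Delta(2^{n\sigma})\le n(D+o(1))$.

We take $0\le\theta\le H(X)$. At the upper end of this range, the sink can try every typical plaintext of a node.

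## IV. Main Results

For $s\le s_0$, define
$$F(s)=\min\{I(U;B)-I(U;K):\ U\text{ a test channel},\ I(U;K)\ge s\}.$$
Then set
$$\Lambda(\sigma,\theta)=\begin{cases}[F(\sigma-\theta)-\theta]^+,&\sigma\le\theta+s_0,\\[2pt] [H(X)-H(K|K_0)]^+,&\sigma>\theta+s_0,\end{cases}$$
$$\kappa=\inf_{U:\,I(U;K)>0}\frac{I(U;B)}{I(U;K)}-1.$$

**Property 1.**

a) The minimum defining $F$ is attained by a test channel with at most $q+1$ values. The function $F$ is nondecreasing, convex and continuous.

b) Let $q=2$ and let the keys be additive, with $\Pr[X=1]=p$, $\Pr[Z=1]=z$ and $0\le z<p<\frac12$. Write $*$ for binary convolution. For $0\le\alpha\le\frac12$,
$$F\big(1-h(\alpha*p)\big)=h(\alpha*p)-h(\alpha*z),\qquad \kappa=\Big(\frac{1-2z}{1-2p}\Big)^2-1.$$

Appendix A contains the proof.

**Theorem 1.** *Let $\sigma\ge0$, $0\le\theta\le H(X)$ and $L\le2^{o(n)}$.*

*a) There is a $\theta$-limited sequence of codes with $T_{\rm e}\le2$, rate at most $H(X)+o(1)$, and*
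$$\tfrac1n\Delta(2^{n\sigma})\le\Lambda(\sigma,\theta)+o(1).$$

*b) Every $\theta$-limited sequence of codes, of any rate, satisfies*
$$\tfrac1n\Delta(2^{n\sigma})\ge\Lambda(\sigma,\theta)-\frac{H(K_0)}L-o(1).$$

Fano's inequality forces the rate to be at least $H(X)-o(1)$, so the theorem determines the region.

**Corollary 1.** *If in addition $L\to\infty$, then*
$$\mathcal R(\sigma,\theta)=\{(R,D):\ R\ge H(X),\ D\ge\Lambda(\sigma,\theta)\}.$$

Thus the least leakage costs nothing in compression. Also $\Lambda(\sigma,0)\to0$ as $\sigma\to0$, even for identical keys. For $\sigma>\theta+s_0$, the oracle gives no advantage over plain linear encoders.

The next theorem measures leakage in bits per node, without dividing by $n$.

**Theorem 2.** *Let $n\le L\le n^{O(1)}$ and $\delta>0$.*

*a) Suppose that $\kappa>0$. For every polynomial sequence of codes there is a constant $c$ such that, for all large $n$ and all $1\le Q\le2^{ns_0/2}$,*
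$$\Delta(Q)\ge(\kappa-\delta)\log Q-c\log n.$$

*b) Suppose that $\kappa>0$, and that the keys are additive or $P_{K_0K}$ has full support. Let $\log n=o(\log Q_n)$ and $\log Q_n=o(n)$. Then some polynomial sequence of rate at most $H(X)+\delta$ has $\Delta(Q_n)\le(\kappa+\delta)\log Q_n$ for all large $n$.*

*c) Suppose that $\kappa<0$. Then, for some $\sigma>0$, a polynomial sequence of rate at most $H(X)+\delta$ has $\Delta(2^{n\sigma})\le2^{-\Omega(n)}$.*

When $\kappa>0$, part a) shows that polynomially many queries already extract an unbounded number of bits per node. For identical binary keys, the asymptotic price of each bit of security is $4p(1-p)/(1-2p)^2$ bits of leakage. We do not decide whether the leakage can tend to zero when $\kappa=0$.

Part c) can hold when (1) fails. Let $\mathbb F=\{0,1,\omega,\omega+1\}$, let $X$ be uniform on $\{0,1\}$, and take additive keys with $Z=\omega$ with probability $z\in(0,\frac12)$ and $Z=0$ otherwise. Then $H(X)=1>h(z)=H(K|K_0)$. However, the coset $U=C+\{0,1\}$ has $I(U;K)=1$ and $I(U;B)=1-h(z)$, so $\kappa<0$.

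We now turn to codes that do not depend on the law of the keys. Define
$$\sigma^*(\theta)=\max\{I(U;C):\ U\text{ a test channel},\ I(U;C|K)\le\theta\}.$$
This function depends only on $P_X$.

**Theorem 3.** *Let $0\le\theta\le H(X)$ and $L\le2^{o(n)}$.*

*a) If $\sigma<\sigma^*(\theta)$, there is a $\theta$-limited sequence of rate at most $H(X)+o(1)$ with $p_{\rm e}\to0$ and $L\Delta(2^{n\sigma})\to0$. This holds uniformly over all joint laws of $\mathbf K^L$, memoryless or not, under which each $\mathbf K_j$ is uniform and $\mathbf K^L$ is independent of the sources and the oracle.*

*b) If $\sigma>\sigma^*(\theta)$ and $L\to\infty$, then with identical keys every $\theta$-limited sequence has $\Delta(2^{n\sigma})=\Omega(n)$.*

## V. Security Criterion Based on Computational Indistinguishability

### On Security

We now remove the oracle and require that polynomial-size circuits cannot distinguish the messages from a distribution that is independent of the plaintexts. When $\kappa>0$, Theorem 2 a) and Lemma 1 b) below exclude the corresponding guarantee against polynomial-query eavesdroppers. A structured hardness assumption can nevertheless provide it.

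We use three tools, with security parameter $\lambda$. All three follow from LWE with subexponential modulus-to-noise ratio.

- **(H1) LWE with a binary secret** [22]. There are a modulus $\mathsf N\le2^{\lambda^{O(1)}}$ and an efficiently samplable integer noise $e$ with $|e|<\mathsf N/8$ such that the following holds. For uniform $s\in\{0,1\}^\lambda$, polynomially many samples $(a,\langle a,s\rangle+e)$, with $a$ uniform on $\mathbb Z_{\mathsf N}^\lambda$, are indistinguishable from uniform pairs.
- **(H2) Lockable obfuscation** [18], [19]. An efficient algorithm $\mathsf{Obf}$ maps a circuit $\Pi$, a string $v$ and a lock $\alpha\in\{0,1\}^\lambda$ to a program. On an input $x$ with $\Pi(x)=\alpha$, the program returns $v$ except with negligible probability. If $\alpha$ is uniform and independent of $\Pi$, $v$ and any side information, the program is indistinguishable from one simulated from $\lambda$, $|\Pi|$ and $|v|$ alone.
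- **(H3) A pseudorandom generator** $\mathsf G$ with any polynomial stretch [23].

### Reliable and Secure Framework

**Theorem 4.** *Assume (H1)–(H3) and let $R>H(X)$. There are a randomized polynomial-time encoder $\varphi$, of rate at most $R$ for large $n$, and a polynomial-time decoder $\psi$ with the following properties.*

*a) For every key $\mathbf k$, we have $\psi(\mathbf k,\varphi(\mathbf X+\mathbf k))=\mathbf X$ except with negligible probability.*

*b) Let $L\le n^{O(1)}$, let $\mathbf x_j,\mathbf z_j\in\mathbb F^n$ be arbitrary fixed blocks, and let $\mathbf K_0$ be uniform. Then $\big(\varphi(\mathbf x_j+\mathbf K_0+\mathbf z_j)\big)_{j\le L}$ is computationally indistinguishable from a distribution that depends only on $n$ and $L$.*

The encoder is the same at every node and does not depend on $L$. Appendix C contains the proof.

## VI. Proof of the Main Results

Subsection A collects two elementary lemmas. Subsection B constructs an attack on an arbitrary code, and Subsection C analyzes the code of Section III. Subsection D deduces Theorems 1–3.

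### A. Basic Lemmas

**Lemma 1.**

*a) Let $(\mathbf U,\mathbf E)$ consist of $\ell$ independent copies of a finite pair $(U,E)$ with $U\in\mathbb F^d$. Let $\gamma>0$, and let $A$ be a uniform $d\ell\times k$ matrix with $0\le k\le\lceil\ell(H(U|E)-\gamma)/\log q\rceil$. On average over $A$, the law of $(\mathbf E,\mathbf UA)$ is within $2^{-\Omega(\ell)}$ of that of $\mathbf E$ and an independent uniform vector.*

*b) Suppose that $(S,V)$ and $(S,V')$ have the same first marginal on a finite set $\mathcal S$ and are at distance at most $\beta\le\frac12$. Then*
$$I(S;V)\le I(S;V')+h(\beta)+\beta\log|\mathcal S|.$$

*Proof.* For a), the pairs with $P(\mathbf u|\mathbf e)>2^{-\ell(H(U|E)-\gamma/2)}$ have total probability $2^{-\Omega(\ell)}$ by Hoeffding's inequality. By the leftover hash lemma [23], the other pairs contribute at most $\big(q^k2^{-\ell(H(U|E)-\gamma/2)}\big)^{1/2}$.

For b), couple $V$ and $V'$ given $S$ so that the indicator $E$ of $V\ne V'$ has mean at most $\beta$. Then $I(S;V|V')\le H(E)+I(S;V|V',E)\le h(\beta)+\beta\log|\mathcal S|$. ∎

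**Lemma 2.** *Let $\pi$ be the uniform law on $\mathbb F$. For each $\gamma>0$ there is $\mu_\gamma<\infty$ such that, for all laws $p,p'$ on $\mathbb F$,*
$$D(p\|\pi)\le(1+\gamma)D(p'\|\pi)+\mu_\gamma D(p\|p').$$

Appendix B contains the proof.

### B. Lower Bounds of $\Delta(Q)$

Let $\mathcal A=\{\mathbf x:P_X^n(\mathbf x)\ge2^{-nH(X)-n^{2/3}}\}$ and $\delta_n=\frac1n+\Pr[\mathbf X\notin\mathcal A]$. Chebyshev's inequality gives $\delta_n\to0$.

**Lemma 3.** *Take any code and any $Q\ge L$, and put*
$$T=T_{\rm d}+LT_{\rm e},\qquad\tau=\frac{nT_{\rm e}}{\lfloor Q/L\rfloor},\qquad\nu=\log(T_{\rm e}+2),\qquad\Delta'=\Delta(Q)+\frac{nH(K_0)}L.$$
*There are a test channel $U$ and numbers $a,b\ge0$ with $1-p_{\rm e}-\delta_n\le a+b\le1$ such that, for every $\gamma>0$,*
$$n(1+\gamma)I(U;K)\ge a\log\frac1{T\tau}+b(ns_0-n^{2/3})-\mu_\gamma\nu-2,\tag{4}$$
$$\Delta'\ge nI(U;B)-n(1+\gamma)I(U;K)-\log T-(\mu_\gamma+1)\nu,\tag{5}$$
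$$\Delta'\ge nH(X)-nH(K|K_0)-(1-b)n\log q-1.\tag{6}$$

*Proof.*

*Step 1: A decoder for one node.* Given $(\mathbf K_j,M_j)$, one can sample the other keys and sources from their conditional law, run the other encoders, and run the sink. This gives a decoder $\psi_j$ for $\mathbf X_j$ with at most $T$ queries and error probability at most $p_{\rm e}$.

*Step 2: The attack.* The eavesdropper performs a separate search for each $j$. Let $\mathcal E$ be the set of points queried by encoder $j$. Call a point *heavy* if this search has not yet queried it and its conditional probability of lying in $\mathcal E$ is at least $\tau$. The conditioning is on $M_j$ and the answers obtained so far in this search.

The search repeatedly queries the first heavy point in a fixed order. It is *complete* when no heavy point remains. Each query finds a new element of $\mathcal E$ with conditional probability at least $\tau$, so the expected number of queries is at most $T_{\rm e}/\tau$. We cut the search off after $\lfloor Q/L\rfloor$ queries. By Markov's inequality, it is then incomplete with probability at most $1/n$.

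The eavesdropper also samples $\Xi_j$, consisting of a fresh oracle $O'$ and coins for $\psi_j$. Let $Y_j$ consist of $M_j$, the record of the search, and $\Xi_j$. The output is $V=Y^L$. Since the sources are independent of each other and of $\mathbf K_0$,
$$I(\mathbf X^L;V)+nH(K_0)\ge I(\mathbf X^L;V|\mathbf K_0)\ge\sum_jI(\mathbf X_j;Y_j|\mathbf K_0).$$
Fix a node with the smallest summand and drop its index. Put $\mathbf B=(\mathbf K_0,\mathbf X)$. The variable $Y$ is a function of $\mathbf C$ and independent randomness, so $\mathbf K_0-\mathbf K-\mathbf C-Y$ is a Markov chain. Hence
$$\Delta'\ge I(\mathbf B;Y)-I(\mathbf K_0;Y)\ge I(\mathbf B;Y)-I(\mathbf K;Y).\tag{7}$$

*Step 3: The first missed query.* Let $\mathcal H$ be the set of points queried in the search. The *simulated run* is the run of $\psi$ on $(\mathbf K,M)$, with the coins in $\Xi$, in which points of $\mathcal H$ are answered by $O$ and all other points by $O'$. Its output and its query set $\mathcal Q(\mathbf K,Y)$ are functions of $(\mathbf K,Y)$. Define $(J,W)$ as follows.

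- Suppose that the search is complete and the simulated run queries a point of $\mathcal E\setminus\mathcal H$. Let $W$ be the first such point, and let $J\ge1$ be its first position in the encoder's sequence of queries.
- If the search is complete, no such query occurs, and the simulated run outputs $\mathbf X$, put $J=0$ and $W=\mathbf C$.
- Otherwise put $J=W=\bot$.

Let $O''$ agree with $O$ on $\mathcal E\cup\mathcal H$ and with $O'$ elsewhere. Given $\mathbf X$, $\mathbf K$, the encoder's coins, and the answers obtained by the encoder and the search, the remaining values of $O$ are independent and uniform. Thus $(\mathbf X,\mathbf K,M,O'')$ has the same law as $(\mathbf X,\mathbf K,M,O)$.

The simulated run coincides with the run on $O''$ unless it queries a point of $\mathcal E\setminus\mathcal H$. Therefore $\Pr[J=\bot]\le p_{\rm e}+1/n$. The numbers
$$a=\Pr[J\ge1],\qquad b=\Pr[J=0,\ \mathbf X\in\mathcal A]$$
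then satisfy the stated bounds.

Given $(\mathbf K,Y)$, the variable $W$ has at most $T$ possible values when $J\ge1$, and only one for each other value of $J$. Hence
$$H(J)\le\nu,\qquad H(J,W|\mathbf K,Y)\le\nu+\log T.\tag{8}$$

*Step 4: The missed query carries information about the key.* Put $U^*=(Y,J,W)$. The disjoint events
$$\{J\ge1,\ W\in\mathcal Q(\mathbf K,Y)\},\qquad\{J=0,\ W-\mathbf K\in\mathcal A\}$$
have probabilities $a$ and $b$.

Now replace $\mathbf K$ by a uniform block independent of $U^*$. A complete search leaves no heavy point, so $\Pr[J\ge1,W=w\mid Y]\le\tau$ for every $w$. The first event therefore has probability at most $T\tau$. The second has probability at most $|\mathcal A|q^{-n}\le2^{-ns_0+n^{2/3}}$. Data processing for divergence, applied to these two events and the complement of their union, gives
$$I(\mathbf K;U^*)\ge a\log\frac1{T\tau}+b(ns_0-n^{2/3})-\log3.\tag{9}$$

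*Step 5: Reduction to one letter.* The quantity $I(\mathbf B;Y)$ is unchanged if we replace $\mathbf B$ by the output $\widetilde{\mathbf B}$ of the channel $P^n_{B|C}$ with input $\mathbf C$ and fresh noise. In this step, the subscript $t$ denotes a position in the block. Put $U_t=(U^*,K^{t-1},\widetilde B_{t+1}^n)$. From (7),
$$\begin{aligned}\Delta'&\overset{\rm(a)}\ge I(\widetilde{\mathbf B};U^*)-I(\mathbf K;U^*)-\nu-\log T\\&\overset{\rm(b)}=\sum_{t=1}^n\big[I(\widetilde B_t;U_t)-I(K_t;U_t)\big]-\nu-\log T.\end{aligned}\tag{10}$$
For (a), use (8) and
$$I(\widetilde{\mathbf B};J,W|Y)-I(\mathbf K;J,W|Y)\le H(J,W|\mathbf K,Y).$$
For (b), telescope the quantities $I(K^t,\widetilde B^n_{t+1};U^*)$ and use the independence of the pairs $(K_t,\widetilde B_t)$. The same independence gives
$$I(\mathbf K;U^*)\le\sum_tI(K_t;U_t).\tag{11}$$

The chain $U_t-C_t-\widetilde B_t$ is Markov. The chain $U_t-C_t-K_t$ need not be, because $J$ depends on the key. To bound this defect, let $\Gamma$ consist of $\mathbf C$, $\widetilde{\mathbf B}$, $O$, $\Xi$ and the encoder's coins. Then $U^*$ is a function of $(\Gamma,J)$, and $(\Gamma,K^{t-1})-C_t-K_t$ is Markov. Thus
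$$\sum_tI(U_t;K_t|C_t)\le\sum_tI(J;K_t|\Gamma,K^{t-1})\le H(J)\le\nu.\tag{12}$$

Choose $t$ uniformly and independently. Put $\bar U=(t,U_t)$ and $(\bar C,\bar K,\bar B)=(C_t,K_t,\widetilde B_t)$. Let $U$ be the test channel with $P_{U|C}=P_{\bar U|\bar C}$. Then $I(U;B)=I(\bar U;\bar B)$.

Let $p_u=P_{\bar K|\bar U=u}$ and $p'_u=P_{K|U=u}$. By data processing and (12), the average of $D(p_u\|p_u')$ is at most $I(\bar U;\bar K|\bar C)\le\nu/n$. Averaging Lemma 2 over $u$ yields
$$\sum_tI(K_t;U_t)=nI(\bar U;\bar K)\le n(1+\gamma)I(U;K)+\mu_\gamma\nu.\tag{13}$$
Now (9), (11) and (13) give (4), while (10) and (13) give (5).

Finally, the right side of (7) equals $I(\mathbf C;Y|\mathbf K)-I(\mathbf C;Y|\mathbf B)$. This is at least
$$nH(X)-H(\mathbf C|\mathbf K,Y)-nH(K|K_0).$$
The simulated run recovers $\mathbf C$ from $(\mathbf K,Y)$ with probability at least $b$, so Fano's inequality gives (6). ∎

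### C. Random Coding Arguments

**Lemma 4.** *Fix $U,\gamma,\vartheta$ satisfying (2). There is $c>0$ such that, for all large $\ell$ and all $n\ge\ell$, the matrices in Section III can be chosen with the following properties. With $\varepsilon=2^{-c\ell}$, the code has*
$$\text{rate}\le H(X)+6\gamma+\tfrac2n\log q,\qquad T_{\rm e}=2,\qquad T_{\rm d}\le2L2^{\ell\vartheta},\qquad p_{\rm e}\le L\varepsilon.$$
*Put*
$$g=I(U;B)-I(U;K)-\vartheta+3\gamma,\qquad\beta=L^2\varepsilon+qLQ\,2^{-\ell(I(U;K)+\vartheta-3\gamma)}.$$
*Assume that $\beta\le\frac12$, and put $\xi=n\beta\log q+h(\beta)+\varepsilon$. Then*
$$\Delta(Q)\le\begin{cases}\xi,&g\le0,\\ \ell g+\log q+\xi,&g>0,\end{cases}\tag{14}$$
*in each of the following two cases:*

*(i) $I(U;K|K_0)+\vartheta\ge3\gamma$;*

*(ii) the keys are additive and $U=C+N$ for an independent noise $N$.*

*In a third case the guarantee is universal:*

*(iii) If $\vartheta\ge I(U;C|K)+3\gamma$, then $p_{\rm e}\le L\varepsilon$ and $\Delta(Q)\le\xi$ for all key laws allowed in Theorem 3 a).*

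*Proof.* The query counts are immediate. Since $r-r_0=[I(U;C|K)-\vartheta+3\gamma]^+$, the message length in bits is at most
$$nH(X)+2n\gamma+\ell\max\{3\gamma,\ \vartheta-I(U;C|K)\}+2\log q.$$
Together with (2), this gives the rate.

*The ideal experiment.* Draw each $\mathbf U_j$ from $P^\ell_{U|C}(\cdot|\mathbf C_j')$ without conditioning, and define $O(j)=\mathbf U_jA_0$. Leave everything else unchanged. In this experiment $S_j=\mathbf U_jA$.

*Error probability bound.* Choose $A$ and $A_2$ uniformly and independently, and consider one node in the ideal experiment. By Hoeffding's inequality, the true pair $(\mathbf U_j,\mathbf C_j)$ meets both probability thresholds except with probability $2^{-\Omega(\ell)}$.

The expected number of wrong entries in $\mathcal L_j$ is at most
$$2^{\ell(H(U|K)+\gamma)}q^{-m}\le2^{\ell(\vartheta-\gamma)}.$$
A list that is too long has at least $\lfloor2^{\ell\vartheta}\rfloor$ wrong entries. This happens with probability at most $2^{1-\ell\gamma}$.

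Otherwise at most $2^{\ell\vartheta+\eta+n\gamma}$ pairs are tested. Each wrong pair passes with probability $q^{-m_2}$. This is due to the oracle if $\mathbf u\ne\mathbf U_j$, and to $A_2$ if $\mathbf u=\mathbf U_j$. Some wrong pair therefore passes with probability at most $2^{-n\gamma}$.

*Choice of the matrices.* Put $r'=\min\{r,H(U|B)-\gamma\}$ and $m'=\lceil\ell r'/\log q\rceil$. Note that $r-r'=[g]^+$. Apply Lemma 1 a) to the first $k$ columns of $A$, for $(E,k)=(C,m_0)$ and $(E,k)=(B,m')$. In case (i) we have $r\le H(U|K_0)-\gamma$, and we also apply it for $(E,k)=(K_0,m)$.

We can thus fix matrices for which these distances and the ideal error probability of one node are all at most some $\varepsilon_0=2^{-\Omega(\ell)}$. We enlarge $\varepsilon_0$ so that it also bounds $\Pr[P(\mathbf U)>2^{-\ell(H(U)-\gamma)}]$.

The real and ideal experiments differ only in the conditional law of the values $O(j)$ given the ciphertexts. Their distance is at most $L\varepsilon_0$, so $p_{\rm e}\le2L\varepsilon_0$. Neither bound depends on how the keys of different nodes are correlated.

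*Hiding the offsets.* In the *masked experiment*, start from the ideal experiment and replace the second part of each $M_j$ by an independent uniform vector $\widetilde M_j$. The eavesdropper's output $V'$ is then a function of $S^L$ and independent randomness.

Resetting $O(j,\mathbf U_j)$ to $\widetilde M_j-\mathbf C_jA_2$ restores the ideal experiment. This changes the output only if the eavesdropper, in the masked experiment, queries some point $(j,\mathbf U_j)$. Let $\beta_0$ be the probability of that event.

In case (i), the $\mathbf U_i$ are independent given $\mathbf K_0$, and each $S_i$ is on average within $\varepsilon_0$ of uniform given $\mathbf K_0$. In case (iii) we have $m=m_0$, and the same holds with $\mathbf C^L$ in place of $\mathbf K_0$. In both cases, $(\mathbf U_j,S^L)$ is within $L\varepsilon_0$ of a law under which $(S_i)_{i\ne j}$ is independent of $\mathbf U_j$.

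Under that law, fix these $S_i$ and all independent randomness. The eavesdropper then has at most $Q$ guesses of $\mathbf U_j$ for each of the $q^m$ values of $S_j$. Summing over $j$ gives
$$\beta_0\le L(L+1)\varepsilon_0+LQq^m2^{-\ell(H(U)-\gamma)}.\tag{15}$$

In case (ii), we have $\mathbf U_j=\mathbf K_0'+(\mathbf X_j'+\mathbf Z_j'+\mathbf N_j)$. Condition on all the bracketed terms and on $\mathbf K_0'A$. This fixes $S^L$ and leaves $\mathbf K_0'$ uniform on a coset with at least $q^{\ell-m}$ elements. Hence $\beta_0\le Qq^{m-\ell}$, which implies (15) because $H(U)=\log q$.

The last term of (15) is at most the last term of $\beta$. Choose $c$ so that, for large $\ell$,
$$\varepsilon\ge4\varepsilon_0+h(\varepsilon_0)+\varepsilon_0m\log q.$$
The real pair $(\mathbf X^L,V)$ is then within $\beta-L\varepsilon_0$ of $(\mathbf X^L,V')$. In case (iii), a further change of $L\varepsilon_0$ makes $S^L$ independent of $\mathbf X^L$, and Lemma 1 b) gives $\Delta(Q)\le\xi$.

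*Leakage from the syndromes.* In cases (i) and (ii), put $\mathbf B_1=(\mathbf K_0,\mathbf X_1)$. Then
$$\begin{aligned}I(\mathbf X^L;V')&\overset{\rm(a)}\le I(\mathbf X^L;S^L|\mathbf K_0)=L\,I(\mathbf X_1;S_1|\mathbf K_0)\\&\le L\,[m\log q-H(S_1|\mathbf B_1)]\\&\overset{\rm(b)}\le L\,[(m-m')\log q+\varepsilon].\end{aligned}\tag{16}$$
For (a), use data processing and the independence of $\mathbf X^L$ and $\mathbf K_0$. For (b), couple the first $m'$ symbols of $S_1$ with a uniform vector independent of $\mathbf B_1$, and apply Fano's inequality.

If $g\le0$, then $m=m'$. Otherwise $(m-m')\log q\le\ell g+\log q$. Lemma 1 b) now gives (14). ∎

**Remark 1.** In cases (ii) and (iii), the comparison with the masked experiment holds for every fixed tuple of plaintexts. In case (i), it uses that the plaintexts are random and unknown to the eavesdropper, as they are in the definition of $\Delta(Q)$.

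### D. Proofs of Theorems 1–3

Appending an independent uniform symbol to a test channel changes none of the mutual informations above. Except when using case (ii), we may therefore assume that $H(U|C)\ge1$.

*Proof of Theorem 1 a).* Suppose first that $\sigma\le\theta+s_0$, and let $U$ attain $F(\sigma-\theta)$. If $I(U;C|K)<\theta$, time-share $U$ with $C$ until equality holds. This is possible because $H(C|K)=H(X)\ge\theta$. It does not decrease $I(U;K)$, and afterwards $I(U;B)-I(U;K)\le I(U;C|K)=\theta$. In either case,
$$I(U;C|K)\ge\theta,\qquad I(U;K)\ge\sigma-\theta,\qquad I(U;B)-I(U;K)-\theta\le\Lambda(\sigma,\theta).$$
Apply Lemma 4 (i) with $\ell=n$, $\vartheta=\theta+4\gamma$ and $Q=2^{n\sigma}$. Then $g\le\Lambda(\sigma,\theta)$. Since $I(U;K)+\vartheta-3\gamma\ge\sigma+\gamma$, both $\beta$ and $\xi$ are exponentially small. Letting $\gamma\to0$ sufficiently slowly proves the claim.

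If $\sigma>\theta+s_0$, use the linear encoder $M_j=\mathbf C_jA$ with $\lceil n(H(X)+2\gamma)/\log q\rceil$ columns, as in [1]. For uniform $A$, typical-set decoding of $\mathbf X_jA$ has exponentially small error probability. Lemma 1 a) and the calculation (16), with $U=C$ and $H(C|B)=H(K|K_0)$, give a matrix for which also
$$\Delta(Q)\le n[H(X)-H(K|K_0)]^++3n\gamma+O(1).$$
If $H(K|K_0)\le\gamma$, this bound follows directly from the message length. Again let $\gamma\to0$ slowly. ∎

*Proof of Theorem 1 b).* If $\sigma\le\theta$, then $\Lambda(\sigma,\theta)=0$. Otherwise apply Lemma 3 with $Q=2^{n\sigma}$. We have
$$\nu=o(n),\qquad\log T\le n\theta+o(n),\qquad\log\frac1{T\tau}\ge n(\sigma-\theta)-o(n),\qquad a+b\to1.$$
Because $\gamma$ is arbitrary, (4) and (5) imply
$$I(U;K)\ge a(\sigma-\theta)+bs_0-o(1),\tag{17}$$
$$\Delta'/n\ge I(U;B)-I(U;K)-\theta-o(1).\tag{18}$$

If $\sigma-\theta\le s_0$, then (17) gives $I(U;K)\ge\sigma-\theta-o(1)$. By (18) and Property 1 a), we get $\Delta'/n\ge F(\sigma-\theta)-\theta-o(1)$.

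If $\sigma-\theta>s_0$, then (17) and $I(U;K)\le s_0$ force $a\to0$, and hence $b\to1$. Now (6) gives $\Delta'/n\ge H(X)-H(K|K_0)-o(1)$.

Since $\Delta'\ge0$, both cases give the claim. ∎

*Proof of Theorem 2.* a) We may assume that $Q\ge L$, by taking $c$ large. In Lemma 3, both $\nu$ and $\log T$ are $O(\log n)$, and $\log\frac1{T\tau}=\log Q-O(\log n)$. For $\log Q\le ns_0/2$, inequality (4) gives
$$n(1+\gamma)I(U;K)\ge(1-o(1))\log Q-O(\log n).$$
Since $I(U;B)\ge(1+\kappa)I(U;K)$, inequality (5) with $\gamma<\kappa$ yields
$$\Delta'\ge\frac{\kappa-\gamma}{1+\gamma}(1-o(1))\log Q-O(\log n).$$
Finally, $L\ge n$ gives $\Delta'\le\Delta(Q)+H(K_0)$. Take $\gamma$ small.

b) Choose $U$ with $I(U;K)>0$ and $I(U;B)<(1+\kappa+\delta/2)I(U;K)$.

Suppose that $P_{K_0K}$ has full support. If $I(U;K|K_0)$ were zero, the chain $U-K-K_0$ would make $P_{U|K=k}$ the same for all $k$. This contradicts $I(U;K)>0$. So case (i) holds with $\vartheta=0$ and small $\gamma$.

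Suppose instead that the keys are additive. Let $N_u$ be independent of $(X,Z)$, with the law of $-C$ given $U=u$. Then $I(U;K)$ and $I(U;B)$ are the averages over $u$ of
$$\log q-H(N_u+X)\qquad\text{and}\qquad\log q-H(N_u+Z).$$
These two expressions are the corresponding mutual informations for the test channel $C+N_u$. Some such channel therefore satisfies the two strict inequalities required of $U$. A small perturbation also gives $H(N_u)>0$, and case (ii) applies.

In both cases take $\vartheta=0$ and
$$\ell=\Big\lceil\frac{\log Q_n}{I(U;K)-4\gamma}\Big\rceil.$$
Then $\ell=o(n)$ and $\log n=o(\ell)$, so $p_{\rm e}$, $\beta$ and $\xi$ tend to zero. For small $\gamma$ and large $n$, (14) gives $\Delta(Q_n)\le(\kappa+\delta)\log Q_n$.

c) Choose $U$ with $I(U;B)<I(U;K)$, and a small $\gamma$ with $3\gamma<I(U;K)-I(U;B)$. Take $\ell=n$ and $\vartheta=0$, so that $g<0$. Case (i) holds because
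$$I(U;K|K_0)=I(U;K)-I(U;K_0)\ge I(U;K)-I(U;B).$$
Any $0<\sigma<I(U;K)-3\gamma$ makes $\xi$ exponentially small. ∎

*Proof of Theorem 3.* a) Let $U$ attain $\sigma^*(\theta)$. Apply Lemma 4 (iii) with $\ell=n$ and $\vartheta=I(U;C|K)+3\gamma$. Then $I(U;K)+\vartheta-3\gamma=I(U;C)>\sigma$, so $L\xi$ is exponentially small. Let $\gamma\to0$ slowly.

b) By Theorem 1 b), it suffices to show that $\Lambda(\sigma,\theta)>0$ for identical keys. If $\sigma>\theta+s_0$, its value is $H(X)>0$. Otherwise suppose that it is zero. Identical keys give $I(U;B)=I(U;C)$, so some $U$ has $I(U;C|K)\le\theta$ and $I(U;K)\ge\sigma-\theta$. Time-sharing with $C$ makes the first inequality an equality and preserves the second. Then $I(U;C)\ge\sigma$, contrary to $\sigma>\sigma^*(\theta)$. ∎

## Appendix

### A. Proof of Property 1

a) The support lemma [24] preserves $P_C$, $H(K|U)$ and $H(B|U)$ with at most $q+1$ values of $U$. The set of pairs $(I(U;K),I(U;B))$ is therefore compact, and it is convex by time-sharing. It follows that $F$ is attained, convex and lower semicontinuous on $(-\infty,s_0]$. Hence it is continuous there. Monotonicity is clear.

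b) Put $\alpha_u=\Pr[C=1|U=u]$, $x=\mathbf E\,h(\alpha_U*p)$ and $y=\mathbf E\,h(\alpha_U*z)$. Then $I(U;K)=1-x$ and $I(U;B)=1-y$.

Write $p=z*\rho$ and $f(y)=h(h^{-1}(y)*\rho)$. By Mrs. Gerber's lemma [25], $f$ is convex and strictly increasing, so $x\ge f(y)$. The constraint $x\le h(\alpha*p)$ thus forces $y\le h(\alpha*z)$. The function $f(y)-y$ is convex, nonnegative and zero at $y=1$, so it is nonincreasing. Therefore
$$x-y\ge f(y)-y\ge h(\alpha*p)-h(\alpha*z).$$
A binary symmetric test channel with crossover probability $\alpha$ attains equality.

Convexity and $F(0)=0$ give $\kappa=\lim_{s\downarrow0}F(s)/s$. The stated value follows from $1-h(\frac{1-v}2)\sim\frac{v^2}{2\ln2}$ as $v\to0$. ∎

### B. Proof of Lemma 2

Suppose that for each integer $i\ge1$ a pair $(p_i,p_i')$ violates the inequality with $\mu_\gamma=i$. Then $D(p_i\|p'_i)<D(p_i\|\pi)/i$. Pinsker's inequality and the bound $D(p\|\pi)\le(q\log e)\|p-\pi\|_2^2$ give
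$$\|p_i-p_i'\|_2=o(\|p_i-\pi\|_2).$$
Along a subsequence, $p_i$ and $p'_i$ therefore have a common limit $p$.

If $p\ne\pi$, continuity gives $D(p_i'\|\pi)/D(p_i\|\pi)\to1$. If $p=\pi$, the same limit follows from $D(p_i\|\pi)\sim\frac{q\log e}2\|p_i-\pi\|_2^2$ and its analogue for $p_i'$. Both cases contradict $D(p_i\|\pi)>(1+\gamma)D(p_i'\|\pi)$. ∎

### C. Proof of Theorem 4

*Construction.* Let $\lambda=\lceil n^\zeta\rceil$ for a small constant $\zeta>0$, and let $\ell=(q-1)\lambda^2$. Split each block into its first $\ell$ letters and the rest, as in $\mathbf C=(\mathbf C',\mathbf C'')$.

Let $\mathsf E:\mathbb F^\lambda\to\mathbb F^\ell$ be the linear map that replaces each symbol $g$ by $\lambda$ copies of $(\omega g)_{\omega\ne0}$. Since $P_X$ is not invariant under all shifts, distinct symbols produce distinct laws after the noise $X$ is added. An efficient decoder $\mathsf D$ therefore recovers $\mathbf g$ from $\mathsf E(\mathbf g)+\mathbf X'$ with error probability $2^{-\Omega(\lambda)}$.

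Let $\phi$ be a linear map of a fixed rate in $(H(X),R)$ such that $\mathbf X''$ is recovered from $\phi(\mathbf X'')$ in polynomial time with negligible error. The syndrome maps of concatenated linear codes [26] have this property.

On input $\mathbf C$, the encoder proceeds as follows.

1. Choose $\mathbf g\in\mathbb F^\lambda$, a lock $\alpha\in\{0,1\}^\lambda$ and a seed $\rho\in\{0,1\}^\lambda$ uniformly. Put $\mathbf w=\mathbf C'+\mathsf E(\mathbf g)$.
2. For $i,t\le\lambda$, choose uniform tables $f_{it}:\mathbb F\to\mathbb Z_{\mathsf N}$ and noises $e_i$. Put
$$y_i=\sum_tf_{it}(g_t)+e_i+\alpha_i\lfloor\mathsf N/2\rfloor.$$
3. Form a circuit $\Pi$, of size depending only on $\lambda$, that acts on $\mathbf k'$ as follows. It computes $\hat{\mathbf g}=\mathsf D(\mathbf w-\mathbf k')$. For each $i$, it outputs the bit indicating whether $y_i-\sum_tf_{it}(\hat g_t)$ is closer to $\lfloor\mathsf N/2\rfloor$ than to $0$.
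4. Send $\mathsf{Obf}(\Pi,(\mathbf w,\rho),\alpha)$, together with the binary representation of $\phi(\mathbf C'')$ masked by $\mathsf G(\rho)$.

The program has length $\lambda^{O(1)}$, which is $o(n)$ for small $\zeta$. This gives the rate.

*Reliability.* Except with negligible probability, $\Pi(\mathbf k')=\alpha$ and the program releases $(\mathbf w,\rho)$. The sink then finds $\mathbf g$, $\mathbf C'$ and $\phi(\mathbf C'')$. Subtracting the key gives $\mathbf X'$ and $\phi(\mathbf X'')$, and hence $\mathbf X$.

*Security.* We first replace all the $y_i$, at all nodes, by independent uniform values. To justify this, take $L\lambda$ pairs $(a,b)$ from (H1), with unknown secret $s$. Choose $\mathbf K_0''$, $\mathbf K^*\in\mathbb F^\ell$ and $\mathbf d_1,\dots,\mathbf d_L\in\mathbb F^\lambda$ uniformly. Regarding $s$ as a vector over $\mathbb F$, set implicitly
$$\mathbf K_0'=\mathbf K^*+\mathsf E(s),\qquad\mathbf g_j=\mathbf d_j-s.$$
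These variables have the correct joint law. Moreover,
$$\mathbf w_j=\mathbf x_j'+\mathbf z_j'+\mathbf K^*+\mathsf E(\mathbf d_j)$$
can be computed without $s$.

For node $j$ and index $i$, use a new pair $(a,b)$. Choose the tables uniformly subject to $f_{it}(d_{jt}-1)-f_{it}(d_{jt})=a_t$, and put
$$y_i=b+\sum_tf_{it}(d_{jt})+\alpha_i\lfloor\mathsf N/2\rfloor.$$
Since $\sum_tf_{it}(d_{jt}-s_t)=\sum_tf_{it}(d_{jt})+\langle a,s\rangle$, LWE samples produce exactly the real messages. Uniform pairs produce uniform $y_i$. No other step needs $s$, so (H1) justifies the replacement.

Each lock is now independent of everything except its own obfuscated program. By (H2), we can replace the programs, one at a time, by simulated ones. Each seed then occurs only as the input of $\mathsf G$, so (H3) lets us replace the masked parts by uniform strings. The resulting distribution depends only on $n$ and $L$. ∎
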